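# Sampling Across the Kinks: ReLU Network Posteriors at Linear Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial-time guarantees for posterior sampling usually need a negative log-density that is convex near the truth, or uniformly close to a convex function there. Neither condition holds for a ReLU network when the sample size $n$ is proportional to the input dimension $d$. Every observation puts kinks in the log-density, and many of them bend the wrong way.

We prove that these kinks do not obstruct sampling. We study one-hidden-layer networks of any fixed width, with Gaussian inputs, a well-conditioned teacher, and a likelihood such as logistic classification or Student-$t$ regression. Once $n\ge Cd$, the posterior satisfies a variance inequality with an asymptotically sharp Fisher information constant, up to relabeling of units and an exponentially small change of measure. The proof rests on a deterministic estimate that lets us average the Hessian across its kinks before applying a curvature criterion.

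It follows that $O(d^2\log^4(n/\delta))$ likelihood evaluations produce a sample within total variation $\delta$ of the posterior, starting from an estimate of constant accuracy. For regression with finite noise variance we also compute that estimate, which gives a polynomial-time sampler from the data alone.

## 1 Introduction

Can the posterior of a ReLU network be sampled in polynomial time as soon as there are enough data to locate its weights? We answer this question affirmatively in the following teacher-student model.

Fix a width $k$ and signs $s_j\in\{\pm1\}$. For $\theta=(w_1,\dots,w_k)\in\mathbb R^p$, where $p=kd$, let
$$f_\theta(x)=\sum_{j=1}^k s_j\max(w_j\cdot x,0).$$
We observe $n$ independent pairs $(x_i,y_i)$. The input is $x_i\sim N(0,I_d)$, and the label has conditional density $\exp(-\ell(y,f_{\theta^*}(x_i)))$. For some $\kappa\ge1$ we assume the following.

- **Likelihood.** The first three derivatives of $t\mapsto\ell(y,t)$ are bounded by $\kappa$. Distinct values of $t$ give distinct label distributions, and the Fisher information $\iota(t)=\mathbb E_t\,\ell''(y,t)$ is positive.
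- **Teacher.** We have $|\theta^*|\le\kappa$, and the matrix with rows $w_j^*$ has $k$th singular value at least $1/\kappa$.
- **Prior.** Its density is proportional to $\exp(-\beta d|\theta|^2/2)$ on $\{|\theta|\le2\kappa\}$, where $0\le\beta\le\kappa$.

The first condition covers binary cross-entropy, and regression with logistic or Student-$t$ noise. On the support of the prior, the posterior is
$$\pi\propto e^{-V},\qquad V(\theta)=\sum_{i=1}^n\ell(y_i,f_\theta(x_i))+\tfrac12\beta d|\theta|^2 .$$

The difficulty appears when we differentiate. Write $\ell_i'(\theta)$ and $\ell_i''(\theta)$ for the $t$-derivatives of $\ell$ at $(y_i,f_\theta(x_i))$, and let $J_i(\theta)=(s_j\mathbf 1\{w_j\cdot x_i>0\}x_i)_{j\le k}$. Backpropagation returns $\sum_i\ell_i'J_i+\beta d\theta$, which we denote by $\nabla V$ at every point. Let $e_{ij}\in\mathbb R^p$ contain $\hat x_i=x_i/|x_i|$ in block $j$ and zeros elsewhere. In the sense of distributions,
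$$\nabla^2V=\sum_i\ell_i''J_iJ_i^T+\beta dI+\sum_{i,j}s_j|x_i|\,\ell_i'\;e_{ij}e_{ij}^T\,\delta_0(e_{ij}\cdot\theta),\tag{1}$$
where $\delta_0$ is the Dirac mass.

The coefficients in the last sum take both signs, so the Hessian has no finite lower bound. One kink is weak, since it changes $V$ by about $\sqrt{d/n}$ over a distance $n^{-1/2}$. Together, however, the kinks keep $V$ at distance at least of order $d^2/n$ from every convex function. *At linear sample size, a uniform comparison with a log-concave density therefore loses a factor exponential in $d$.*

**Contributions.** We replace the pointwise Hessian by its average over thin slabs, where the signs of the kinks cancel. We establish:

1. a lower bound on the distance from $V$ to convexity,
2. a deterministic bound on the error of averaging across kinks,
3. a variance inequality for the posterior when $n\ge Cd$, with a constant that is sharp as $n/d\to\infty$,
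4. approximations to the posterior covariance and to every one-dimensional marginal, and
5. a polynomial-time sampler with a total variation guarantee.

Each label carries $O(1)$ nats about the teacher. By Fano's inequality, order $d$ observations are needed even to locate it to constant accuracy.

Section 2 reviews earlier guarantees. Section 3 states the analytic results, Section 4 gives the sampler, and Section 5 summarizes. The proofs for Section 3 are in Appendix A, and those for Section 4 are in Appendix B.

## 2 Related Work

The closest result is due to Belloni and Chernozhukov (2009), who studied sampling from posteriors that are neither smooth nor log-concave. They proved an $O(d^2)$ warm-start bound for the Metropolis walk when the log-density is uniformly close to a quadratic. Their bound is exponential in the approximation error, and they note that it need not be polynomial outside this central limit regime.

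Tang and Yang (2024) obtained a warm-start rate of $d^{1/3}$ for a Langevin method. They also use a uniform Gaussian approximation, which restricts $d$ to a fractional power of $n$, and they ask how far one can depart from a Gaussian. Our sampler has a worse exponent than theirs, but it applies where the uniform error is of order $d$.

**Local Convexity.** Nickl and Wang (2024) and Altmeyer (2022) obtain polynomial bounds by proving log-concavity near the truth and modifying the density elsewhere. We use such a modification too, although the part that we keep is not log-concave. Chak and Zanella (2025) reach linear or nearly linear sample size for generalized linear models with smooth, concave log-likelihoods. Equation (1) rules out these hypotheses for ReLU networks.

**Network Posteriors.** McDonald and Barron (2024) sample posteriors of networks with smooth activations through a log-concave coupling. Tiwary, Jhajharia and Banerjee (2026) prove log-Sobolev bounds that approach the prior's constant when the width is much larger than $n^2$. To our knowledge, no earlier polynomial sampling guarantee covers ReLU posteriors with $n$ proportional to $d$, even for a single unit.

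**Singular Curvature.** We use the integrated form of the criterion of Bakry and Émery (1985), together with the $L^2$ duality method of Hörmander (1965). The resulting inequality has the form found by Brascamp and Lieb (1976). Bounding a singular potential by writing it as a divergence is classical for Schrödinger operators (Maz'ya and Verbitsky 2002). Duersch et al. (2024) separate ReLU gradient changes into a locally averaged Hessian and mean-zero jumps, counted over a window of pre-activations. Our slabs are windows of this kind. The new step is a bound on the averaging error that stays small in high dimension, even where order $d$ kinks meet.

## 3 Derivations

Constants $c,C>0$ depend only on $k,\kappa,\ell$ and may change between lines. Throughout,
$$C_0d\le n\le e^{d/C_0}$$
for a sufficiently large constant $C_0$. *With high probability* means with probability tending to one as $d\to\infty$, uniformly in $n$ and in the teacher. Matrix norms are operator norms unless marked otherwise.

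Theorem 1 makes the obstacle from the introduction precise.

**Theorem 1 (Distance from Convexity).** *For large $d$, with probability at least $0.9$, every convex function $\Phi$ satisfies*
$$\sup_{|\theta-\theta^*|\le\sqrt{d/n}}|V(\theta)-\Phi(\theta)|\ge c\,d^2/n .$$

We now leave the statistical model for two deterministic results. Call a locally Lipschitz function $U:\mathbb R^p\to\mathbb R$ *kinked* if
$$\nabla^2U=H_0(\theta)+\sum_\alpha c_\alpha(\theta)\,e_\alpha e_\alpha^T\,\delta_0(e_\alpha\cdot\theta).$$
Here the sum is finite, the $e_\alpha$ are unit vectors, $H_0$ is locally bounded, and the $c_\alpha$ are locally Lipschitz. Spreading each kink over a slab of half-width $a$ gives the averaged Hessian
$$H_a(\theta)=H_0(\theta)+\frac1{2a}\sum_{\alpha:\,|e_\alpha\cdot\theta|\le a}c_\alpha(\theta)\,e_\alpha e_\alpha^T .$$

**Theorem 2 (Averaging Across Kinks).** *Let $U$ be kinked and let $0<2a\le b$. On an open ball $\Omega$, suppose that*
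$$|c_\alpha|\le\gamma,\qquad|\nabla c_\alpha|\le\gamma_1,\qquad\|H_0\|\le M,\qquad|\nabla U|\le L,$$
$$\Big\|\sum_{\alpha:\,|e_\alpha\cdot\theta|\le t}e_\alpha e_\alpha^T\Big\|\le\Lambda_t\quad\text{for }t\in\{a,b\}.$$
*Suppose also that $\sum_{\alpha'\ne\alpha}(e_\alpha\cdot e_{\alpha'})^4\le\rho^2$ for every $\alpha$. Let $F$ be a smooth vector field with compact support in $\Omega$ and $\int|F|^2e^{-U}=1$. Put $E=\int\|\nabla F\|_{\rm F}^2\,e^{-U}$. Then*
$$\Big|\int e^{-U}F^T(\nabla^2U-H_a)F\Big|\le\gamma_1\Lambda_a+C_*\gamma\sqrt{\Lambda_a\Lambda_b(E+R)},$$
*where $C_*$ is an absolute constant and*
$$R=b^{-2}+M+\gamma\Lambda_a/a+\gamma^2+\gamma^2\rho^2\Lambda_a+\gamma\rho L\sqrt{\Lambda_a}.$$

The dimension and the number of kinks do not appear in this bound. The dependence on $E$ is affordable, because Bochner's identity contains the same quantity with a positive sign. A pointwise curvature criterion discards that term. Theorem 3 uses it to absorb the averaging error.

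**Theorem 3 (Variance from Averaged Curvature).** *Let $U$ be kinked and equal to a strictly convex quadratic outside a compact set. Let $\mu\propto e^{-U}$ be a probability measure with mean $\bar\theta$. Suppose that a matrix $H\succ0$ and a number $0<\varepsilon\le1/2$ satisfy*
$$\Big|\int F^T(\nabla^2U-H)F\,d\mu\Big|\le\int\|\nabla F\|_{\rm F}^2\,d\mu+\varepsilon\int F^THF\,d\mu\tag{2}$$
*for all smooth, compactly supported $F$. Then every locally Lipschitz $g\in L^2(\mu)$ satisfies*
$$\operatorname{Var}_\mu g\le\frac1{1-\varepsilon}\int\nabla g^TH^{-1}\nabla g\,d\mu .$$
*Moreover, $(1+\varepsilon)^{-1}H^{-1}\preceq\operatorname{Cov}\mu\preceq(1-\varepsilon)^{-1}H^{-1}$. For each $v\ne0$, the law of $v\cdot\theta$ is within total variation $3\sqrt\varepsilon$ of $N(v\cdot\bar\theta,\,v^TH^{-1}v)$.*

To apply these results we must account for symmetry. Let $\mathcal G$ be the group of permutations of hidden units that preserve the signs $s_j$. Let $\bar\pi$ be $\pi$ conditioned on $\theta^*$ being the point of the orbit $\mathcal G\theta^*$ nearest to $\theta$. Applying a uniform element of $\mathcal G$ to a draw from $\bar\pi$ gives a draw from $\pi$. The Fisher information matrix is
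$$\mathcal I=\mathbb E\big[\iota(f_{\theta^*}(x_1))\,J_1(\theta^*)J_1(\theta^*)^T\big].$$

**Theorem 4 (The Posterior at Linear Sample Size).** *We have $cI\preceq\mathcal I\preceq CI$. With high probability, the following statements hold for $\varepsilon=C(d/n)^{1/13}$.*

1. *There is a probability measure $\mu$ with $\operatorname{TV}(\mu,\bar\pi)\le e^{-c\sqrt{nd}}$ such that every locally Lipschitz $g\in L^2(\mu)$ satisfies*
$$\operatorname{Var}_\mu g\le\frac{1+\varepsilon}{n}\int\nabla g^T\mathcal I^{-1}\nabla g\,d\mu .\tag{3}$$
2. *The covariance matrices of $\mu$ and $\bar\pi$ lie between $(1-\varepsilon)(n\mathcal I)^{-1}$ and $(1+\varepsilon)(n\mathcal I)^{-1}$.*
3. *For every $v\ne0$, the law of $v\cdot\theta$ under $\bar\pi$ is within total variation $C\sqrt\varepsilon$ of the normal law with the same mean and variance $v^T(n\mathcal I)^{-1}v$.*

By the second statement, linear functions attain (3) up to a factor $1+O(\varepsilon)$. As $n/d\to\infty$, however slowly, the kinks therefore have no first-order effect on the spectral gap.

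## 4 Methods

Algorithm 1 turns (3) into a sampler. It is an approximate implementation of the proximal sampler of Lee, Shen and Tian (2021), whose convergence under a Poincaré inequality was established by Chen et al. (2022). Gopi, Lee and Liu (2022) and Fan, Yuan and Chen (2023) used Gaussian concentration to implement its inner step for Lipschitz potentials. We use a simple variant of that idea.

Let $\tau=\log(n/\delta)$. Each occurrence of $Z$ below is a fresh $N(0,I_p)$ vector.

> **Algorithm 1: Posterior Sampling**
>
> **Input:** pilot estimate $\theta$ and tolerance $\delta$.
>
> **Hyperparameters:** $h=c/(nd\tau^2)$, $N_1=\lceil Cd^2\tau^3\rceil$, $N_2=\lceil C\tau\rceil$.
>
> 1. Repeat $\lceil C\log(n/d)\rceil$ times: $\theta\gets\theta-(c/n)\nabla V(\theta)$.
> 2. Set $\theta\gets\theta+\sqrt{c/n}\,Z$.
> 3. Repeat $N_1$ times:
>    - Draw $z=\theta+\sqrt h\,Z$ and a reference point $\theta'=z+\sqrt h\,Z$.
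>    - Make up to $N_2$ proposals $\theta''=z+\sqrt h\,Z$. Accept each with probability $\min\{1,e^{V(\theta')-V(\theta'')-1}\}$.
>    - Replace $\theta$ by the first accepted proposal, if there is one.
> 4. Apply a uniform element of $\mathcal G$ to $\theta$ and return it.

**Theorem 5 (Sampling in Total Variation).** *There is a constant $r_1>0$, and a choice of the constants in Algorithm 1, for which the following holds with high probability over the data. For every $\delta\in[e^{-d},1/2]$ and every pilot within distance $r_1$ of $\mathcal G\theta^*$, the output law is within total variation $\delta$ of $\pi$. The algorithm uses $O(\log(n/d))$ gradients and $O(d^2\log^4(n/\delta))$ evaluations of $V$.*

Each evaluation costs $O(nd)$ operations. The auxiliary measure $\mu$ appears only in the analysis.

**Finding a Pilot.** A spectral estimate reduces the search to a bounded number of dimensions, as in Li (1992) and Zhong et al. (2017).

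**Theorem 6 (A Pilot from the Data).** *Suppose that a known function $\varphi$ with $|\varphi|\le C$ makes the $k$th singular value of*
$$\Gamma=\mathbb E[\varphi(y)(xx^T-I)]$$
*at least $c$. Then, with high probability, a pilot for Theorem 5 can be computed with one $d\times d$ eigendecomposition and $O(1)$ evaluations of $V$. If $y$ equals $f_{\theta^*}(x)$ plus independent noise of finite variance, one such $\varphi$ works for every admissible teacher.*

Here $C_0$ may also depend on the two bounds in the hypothesis. For classification, that hypothesis is an additional restriction on the teacher. It is needed only to compute the pilot.

## 5 Summary

At linear sample size, the negative log-posterior of a ReLU network is far from every convex function. Its Hessian nevertheless becomes close to $n\mathcal I$ after averaging over thin slabs, and Bochner's identity absorbs the averaging error. This gives an asymptotically sharp variance inequality, approximately normal marginals, and polynomial-time sampling.

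Our constants depend on the width, and we have not optimized the exponent $1/13$. The proof needs a bounded score, so it does not cover Gaussian label noise. Deeper networks have curved kink surfaces and would need an extension of Theorem 2.

## Appendix A: Proofs

We use Hoeffding's and Bernstein's inequalities, Gaussian concentration, Sauer's lemma and volumetric nets in their usual forms (Vershynin 2018). We also use that the singular values of an $m\times d$ standard Gaussian matrix lie between $|\sqrt d-\sqrt m|-t$ and $\sqrt d+\sqrt m+t$, except with probability $2e^{-t^2/2}$.

Write $\xi_i=\ell_i'(\theta^*)$. The bounds on $\ell$ allow differentiation of the label density under the integral sign. Given the inputs, the $\xi_i$ are therefore independent, centered and bounded by $\kappa$, with variances $\iota(f_{\theta^*}(x_i))$. The function $\iota$ is continuous by dominated convergence.

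**Proof of Theorem 1.** Let $z_i=w_1^*\cdot x_i$ and $\sigma=c_1d/n$. We choose the small constant $c_1$ last, and the other constants do not depend on it until then.

The event that $|z_i|\le\sigma$ and $|f_{\theta^*}(x_i)|\le C$ has probability at least $c\sigma$. Given such an input, $\xi_i$ is bounded and centered with variance at least $c$, so $s_1\xi_i\le-c$ with probability at least $c$. With high probability there are thus at least $m=\lfloor cn\sigma\rfloor\le d/4$ indices with $|z_i|\le\sigma$ and $s_1\xi_i\le-c$. Let $S$ consist of the first $m$ of them.

This choice is independent of the components of the inputs orthogonal to the teacher's row space. Let $v$ be the shortest vector orthogonal to that space with $v\cdot x_i=2\sigma$ for all $i\in S$. The singular value bound gives $|v|^2\le\varrho^2:=Cm\sigma^2/d$ with high probability, and $\varrho^2\le d/n$.

Consider the second difference $V(\theta^*+v)+V(\theta^*-v)-2V(\theta^*)$, with $v$ placed in the first block. Put $t_i=v\cdot x_i$. By Taylor's theorem, observation $i$ contributes at most
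$$s_1\xi_i(|t_i|-|z_i|)_++\kappa t_i^2 .$$
The indices in $S$ contribute at most $-cm\sigma+4\kappa m\sigma^2$ in total.

For $i\notin S$ we have $t_i=|v|g_i$, with standard normal $g_i$ independent of $v$ and $z_i$. Since $z_i$ has bounded density, $\mathbb E(\varrho|g_i|-|z_i|)_+\le C\varrho^2$. By Markov's inequality, these indices and the prior contribute at most $Cn\varrho^2\le Cc_1m\sigma$, outside an event of probability $0.05$.

For small $c_1$, the second difference is therefore at most $-cm\sigma\le-c'd^2/n$. A convex function has a nonnegative second difference, so it differs from $V$ by at least $c'd^2/(4n)$ at one of the three points. ∎

**Proof of Theorem 2.** Write $t_\alpha=e_\alpha\cdot\theta$ and $\partial_\alpha=e_\alpha\cdot\nabla$. In this proof, $\|\cdot\|_2$ refers to Lebesgue measure.

The function $q(t)=\frac12\operatorname{sign}(t)(1-|t|/a)_+$ has derivative $\delta_0-\frac1{2a}\mathbf 1_{[-a,a]}$. Hence every compactly supported Lipschitz function $\psi$ satisfies
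$$\int\psi\,\delta_0(t_\alpha)=\frac1{2a}\int_{|t_\alpha|\le a}\psi-\int q(t_\alpha)\,\partial_\alpha\psi .\tag{4}$$

Let $\eta$ equal one on $[-a,a]$, vanish outside $[-b,b]$, and be linear in between, so that $|\eta'|\le2/b$. Define
$$g_\alpha=(e_\alpha\cdot F)e^{-U/2},\qquad u_\alpha=\eta(t_\alpha)g_\alpha,\qquad T=\sum_\alpha\|\partial_\alpha u_\alpha\|_2^2 .$$
Apply (4) to $\psi=c_\alpha g_\alpha^2$ and sum over $\alpha$. We have $|q|\le1/2$ and $\sum_\alpha\int_{|t_\alpha|\le a}g_\alpha^2\le\Lambda_a$. Also $g_\alpha=u_\alpha$ on $\{|t_\alpha|\le a\}$. Cauchy–Schwarz gives
$$\Big|\int e^{-U}F^T(\nabla^2U-H_a)F\Big|\le\tfrac12\gamma_1\Lambda_a+\gamma\sqrt{\Lambda_aT}.\tag{5}$$

It remains to bound $T$. The product rule and the definition of $\Lambda_b$ give
$$\sum_\alpha\|u_\alpha\|_2^2\le\Lambda_b,\qquad\sum_\alpha\|\nabla u_\alpha\|_2^2\le3\Lambda_b(E+4b^{-2}+L^2/4),\tag{6}$$
$$\sum_\alpha\int\big[\partial_\alpha(u_\alpha e^{U/2})\big]^2e^{-U}\le2\Lambda_b(E+4b^{-2}).\tag{7}$$
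Each integral in (7) equals $\int(\partial_\alpha u_\alpha+\frac12u_\alpha\partial_\alpha U)^2$. Expand this square, discard the term $\frac14u_\alpha^2(\partial_\alpha U)^2$, and integrate the cross term by parts. This yields
$$T\le2\Lambda_b(E+4b^{-2})+\frac12\sum_\alpha\int u_\alpha^2\,\partial_\alpha^2U .\tag{8}$$

As measures on $\Omega$,
$$\partial_\alpha^2U\le M+\gamma\sum_{\alpha'}(e_\alpha\cdot e_{\alpha'})^2\,\delta_0(t_{\alpha'}).$$
Apply (4) again, now to $\psi=u_\alpha^2$ and each hyperplane $\alpha'$. The slab terms sum to at most $\Lambda_a\|u_\alpha\|_2^2/(2a)$. The derivative term for $\alpha'=\alpha$ is at most $\|u_\alpha\|_2\|\partial_\alpha u_\alpha\|_2$. The other derivative terms sum to $-2\int u_\alpha\,v_\alpha\cdot\nabla u_\alpha$, where
$$v_\alpha=\sum_{\alpha'\ne\alpha}q(t_{\alpha'})(e_\alpha\cdot e_{\alpha'})^2e_{\alpha'} .$$
Only indices with $|t_{\alpha'}|\le a$ occur in $v_\alpha$, and their coefficient vector has length at most $\rho/2$. Thus $|v_\alpha|\le\rho\sqrt{\Lambda_a}/2$ on $\Omega$. Summing over $\alpha$ and using (6), we obtain
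$$\sum_\alpha\int u_\alpha^2\,\partial_\alpha^2U\le\Big(M+\frac{\gamma\Lambda_a}{2a}\Big)\Lambda_b+\gamma\sqrt{\Lambda_bT}+\gamma\rho\Lambda_b\sqrt{3\Lambda_a(E+4b^{-2}+L^2/4)} .$$

Insert this into (8), and use
$$2\gamma\sqrt{\Lambda_bT}\le T+\gamma^2\Lambda_b,\qquad 2\gamma\rho\sqrt{\Lambda_a(E+4b^{-2})}\le\gamma^2\rho^2\Lambda_a+E+4b^{-2}.$$
We find $T\le C_*^2\Lambda_b(E+R)$, and (5) completes the proof. ∎

**Proof of Theorem 3.** Let $\mathcal Lf=\operatorname{div}\nabla f-\nabla U\cdot\nabla f$ for $f\in C_c^\infty$. Bochner's identity states that
$$\int(\mathcal Lf)^2d\mu=\int\|\nabla^2f\|_{\rm F}^2\,d\mu+\int\nabla f^T\,\nabla^2U\,\nabla f\,d\mu .$$
For smooth $U$ it follows by integration by parts. It extends to kinked $U$ by mollification: the potentials converge locally uniformly, their gradients converge in $L^2_{\rm loc}$, and their Hessians converge weakly with locally bounded mass. Taking $F=\nabla f$ in (2) gives
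$$\int(\mathcal Lf)^2d\mu\ge(1-\varepsilon)\int\nabla f^TH\nabla f\,d\mu .$$
Consequently,
$$\Big(\int g\,\mathcal Lf\,d\mu\Big)^2=\Big(\int\nabla g\cdot\nabla f\,d\mu\Big)^2\le\frac{\int\nabla g^TH^{-1}\nabla g\,d\mu}{1-\varepsilon}\int(\mathcal Lf)^2d\mu .$$

The variance bound follows once the functions $\mathcal Lf$ are dense among centered functions in $L^2(\mu)$. Suppose that $u\in L^2(\mu)$ is orthogonal to all of them. Then $w=ue^{-U}$ solves $\operatorname{div}\nabla w=-\operatorname{div}(w\nabla U)$, whose right side is in $H^{-1}_{\rm loc}$. Hence $w$ and $u$ are in $H^1_{\rm loc}$. Testing with $\zeta^2u$ for a cutoff $\zeta$ gives $\int\zeta^2|\nabla u|^2d\mu\le4\int u^2|\nabla\zeta|^2d\mu$. Letting $\zeta\uparrow1$ with $\sup|\nabla\zeta|\to0$ shows that $u$ is constant. This proves density.

Now normalize $v$ so that $v^TH^{-1}v=1$, and set
$$u=H^{-1}v,\qquad X=v\cdot(\theta-\bar\theta),\qquad Y=u\cdot\nabla U .$$
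Integration by parts gives $\mathbb E\,Y\psi(X)=\mathbb E\,\psi'(X)$ for Lipschitz $\psi$, and in particular $\mathbb EXY=1$. It also gives $\mathbb EY^2=\int u^T\nabla^2U\,u\,d\mu$. This is at most $1+\varepsilon$, by (2) with $F=\zeta u$ and $\zeta\uparrow1$. Cauchy–Schwarz and the variance bound now give
$$(1+\varepsilon)^{-1}\le\mathbb EX^2\le(1-\varepsilon)^{-1},\qquad\mathbb E(X-Y)^2\le3\varepsilon .$$

For a Borel set $S$, the equation $\psi'(x)-x\psi(x)=\mathbf 1_S(x)-N(0,1)(S)$ has a Lipschitz solution with $|\psi|\le\sqrt{\pi/2}$ (Stein 1986). Therefore
$$|\mathbb P(X\in S)-N(0,1)(S)|=|\mathbb E(Y-X)\psi(X)|\le3\sqrt\varepsilon .\qquad∎$$

**Proof of Theorem 4.** Set
$$A=n/d,\qquad\lambda=\log A,\qquad r_0=\sqrt{\lambda/A},\qquad\Delta=\theta-\theta^*.$$
Let $B_r$ be the closed ball of radius $r$ about $\theta^*$. By increasing $C_0$, we may take $A$ larger than any constant.

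*Step 1: population bounds.* Let $K(\theta)$ be the Kullback–Leibler divergence of the law of one observation under $\theta^*$ relative to its law under $\theta$. It is $C$-Lipschitz. We claim that $cI\preceq\mathcal I\preceq CI$ and that, for each fixed $r>0$,
$$K(\theta)\ge c(r)>0\quad\text{if }|\theta|\le2\kappa\text{ and }\operatorname{dist}(\theta,\mathcal G\theta^*)\ge r.\tag{9}$$
The quantities $u^T\mathcal Iu$ and $K(\theta)$ depend continuously on $2k$ vectors in $\mathbb R^d$ and are rotation invariant. We may therefore take $d=2k$, and by compactness it suffices to check strict positivity.

If $u^T\mathcal Iu=0$, then $\sum_js_j\mathbf 1\{w_j^*\cdot x>0\}\,u_j\cdot x=0$ almost everywhere. By linear independence, there is a nonempty open set on which only unit $j$ is active. Hence $u_j=0$ for each $j$.

If $K(\theta)=0$, then $f_\theta=f_{\theta^*}$. Matching the $k$ distinct kink hyperplanes and the gradient jumps across them gives $w_j=\pm w_j^*$, after a permutation in $\mathcal G$. Since $f_\theta(x)-f_\theta(-x)=\sum_js_jw_j\cdot x$, linear independence forces every sign to be positive. This proves the claim.

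*Step 2: properties of the data.* With high probability, all of the following hold.

- **(a)** For all $i$, we have $d/2\le|x_i|^2\le2d$ and $\sum_{i'\ne i}(\hat x_i\cdot\hat x_{i'})^4\le Cn/d^2$.
- **(b)** If $d\le m\le n$ and $|S|\le m$, then $\|\sum_{i\in S}x_ix_i^T\|\le Cm\log(en/m)$.
- **(c)** For every unit $v$ and every $t\ge\lambda/A$, at most $Cnt$ indices satisfy $|v\cdot x_i|\le t$.
- **(d)** $\sup_\theta|\sum_i\xi_iJ_i(\theta)|\le Cnr_0$.
- **(e)** For every set $S=\{i:|\hat x_i\cdot w|\le t\}$, with $\Lambda_S=\|\sum_{i\in S}\hat x_i\hat x_i^T\|$,
$$\Big\|\sum_{i\in S}\xi_i|x_i|\,\hat x_i\hat x_i^T\Big\|\le C\lambda\sqrt{d\Lambda_S}.$$
- **(f)** $\|\sum_i\ell_i''(\theta^*)J_i(\theta^*)J_i(\theta^*)^T-n\mathcal I\|\le C\sqrt{nd}$.
- **(g)** $\sup_{|\theta|\le2\kappa}|V(\theta)-V(\theta^*)-nK(\theta)|\le Cnr_0$.

The first part of (a) follows from chi-square tails and $n\le e^{d/C_0}$. Given $x_i$, the variables $\hat x_i\cdot x_{i'}$ are independent standard normals. A fourth-moment bound shows that their fourth powers sum to more than $4n$ with probability at most $C/n^2$. A union bound completes (a).

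For (b), use the singular value bound and a union bound over integers $m$ and the at most $(en/m)^m$ subsets of size $m$.

For (c), use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). For a class of VC dimension $O(d)$, with probability at least $1-e^{-d}$, it bounds every empirical frequency by twice the true probability plus $Cd\lambda/n$. Apply this to slabs.

For (d) and (e), condition on inputs that satisfy (a) and (b). By Sauer's lemma, halfspaces and slabs select at most $e^{Cd\lambda}$ index sets. Take a $1/4$-net of the unit sphere in $\mathbb R^d$ with at most $9^d$ points. For any family of $e^{Cd\lambda}$ coefficient vectors $z$ determined by the inputs, Hoeffding's inequality gives, with high probability and for all of them,
$$\Big|\sum_i\xi_iz_i\Big|\le C\sqrt{d\lambda}\,|z| .\tag{10}$$
Taking $z_i=\mathbf 1\{i\in S\}\,x_i\cdot u$, for halfspace sets $S$ and net points $u$, proves (d).

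For (e), fix $S$ and a net point $u$, and sort the numbers $(\hat x_i\cdot u)^2$ for $i\in S$. By (b), the largest $d$ of them sum to at most $\min(C\lambda,\Lambda_S)$. These indices contribute at most $C\sqrt{d\lambda\Lambda_S}$ to the quadratic form. Each remaining number is at most $C\lambda/d$. The remaining coefficients $z_i=|x_i|(\hat x_i\cdot u)^2$ therefore satisfy $|z|^2\le C\lambda\Lambda_S$, and (10) proves (e).

Property (f) follows from Bernstein's inequality on a $1/4$-net of the sphere in $\mathbb R^p$.

For (g), the loss difference of one observation is bounded by $\kappa|f_\theta-f_{\theta^*}|$, so it is sub-Gaussian with constant $C$. Take a union bound over a net of mesh $1/A$, which has at most $(CA)^p$ points. By (b), $V$ is $Cn$-Lipschitz on the prior's support, and this extends the bound from the net.

*Step 3: the gradient.* For $1/A\le r\le1$ and $\theta,\theta'\in B_r$, we claim that
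$$\Big\|\sum_i\ell_i''(\theta')J_i(\theta)J_i(\theta')^T-n\mathcal I\Big\|\le Cnr^{1/3}.\tag{11}$$
Call $i$ exceptional if, for some $j$,
$$|w_j^*\cdot x_i|\le\sqrt r\quad\text{or}\quad|(w_j-w_j^*)\cdot x_i|\ge\sqrt r\quad\text{or}\quad|(w_j'-w_j^*)\cdot x_i|\ge\sqrt r .$$
There are at most $Cn\sqrt r$ exceptional indices, by (c) and by (b) with $m=n$. Since $(J_i\cdot u)^2\le k\sum_j(x_i\cdot u_j)^2$, property (b) bounds their contribution to the sums in (11) and (f) by $Cn\sqrt r\log(e/r)$. For every other index, $J_i(\theta)=J_i(\theta')=J_i(\theta^*)$ and $|\ell_i''(\theta')-\ell_i''(\theta^*)|\le C\sqrt r$. Comparison with (f) proves (11).

With $\theta_t=\theta^*+t\Delta$, we have $\ell_i'(\theta)-\xi_i=\int_0^1\ell_i''(\theta_t)\,J_i(\theta_t)\cdot\Delta\,dt$. Thus (d) and (11) give
$$|\nabla V(\theta)-n\mathcal I\Delta|\le Cnr^{1/3}|\Delta|+Cnr_0\qquad(\theta\in B_r).\tag{12}$$

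Choose a constant $r_1$ so small that $B_{r_1}$ lies in the support of $\bar\pi$ and the coefficient $Cr_1^{1/3}$ in (12) is at most half the least eigenvalue of $\mathcal I$. Integrating (12) along segments gives, on $B_{r_1}$,
$$cn|\Delta|^2-Cd\lambda\le V(\theta)-V(\theta^*)\le Cn|\Delta|^2+Cd\lambda .\tag{13}$$
By (9) and (g), the lower bound holds on the whole support of $\bar\pi$.

*Step 4: the measure $\mu$.* From now on let $r=A^{-1/4}$. Choose a smooth $0\le\chi\le1$ that equals one on $B_r$ and vanishes outside $B_{2r}$, with $|\nabla\chi|\le C/r$ and $\|\nabla^2\chi\|\le C/r^2$. Define
$$Q=V(\theta^*)+\tfrac n2\Delta^T\mathcal I\Delta,\qquad U=Q+\chi\,(V-Q),\qquad\mu\propto e^{-U}.$$
Then $U$ satisfies (13) everywhere. We bound the normalizing constants from below by integrating over $B_{r_0}$, whose volume is at least $(r_0/\sqrt p)^p$. This shows that both $\mu$ and $\bar\pi$ have density at most $n^{p/2}\exp(Cd\lambda-cn|\Delta|^2)$. Therefore, for $\nu\in\{\mu,\bar\pi\}$ and all $\varrho>0$,
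$$\int_{|\Delta|>\varrho}(1+|\Delta|^2)\,d\nu\le\exp(Cd\lambda-cn\varrho^2).\tag{14}$$
The two densities are proportional on $B_r$, and $nr^2=\sqrt{nd}=d\sqrt A$ dominates $d\lambda$. Hence the two measures differ by at most $e^{-c\sqrt{nd}}$ in total variation, in mean and in covariance.

*Step 5: the averaged Hessian.* By (1), $U$ is kinked, with directions $e_{ij}$ and coefficients $c_{ij}=\chi s_j|x_i|\ell_i'$. On $B_{2r}$, (12) gives $|\nabla(V-Q)|\le Cnr^{4/3}$ and $|V-Q|\le Cnr^{7/3}$. The product rule and (11) then show that, everywhere,
$$\|H_0-n\mathcal I\|\le Cnr^{1/3}=CnA^{-1/12}.$$

Let $\Omega$ be the interior of $B_{4r}$, and take
$$a=A^{-5/6}/\sqrt d,\qquad b=A^{-2/3}/\sqrt d .$$
On $\Omega$ we have $|w_j|\ge1/(2\kappa)$. By (a) and (c), the sets $\{i:|\hat x_i\cdot w_j|\le a\}$ and $\{i:|\hat x_i\cdot w_j|\le b\}$ have at most $CdA^{1/6}$ and $CdA^{1/3}$ elements, respectively. Directions in different blocks are orthogonal. By (a) and (b), the hypotheses of Theorem 2 therefore hold with
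$$\begin{gathered}\Lambda_a=C\lambda A^{1/6},\qquad\Lambda_b=C\lambda A^{1/3},\qquad\rho=C\sqrt n/d,\\ \gamma=C\sqrt d,\qquad\gamma_1=CdA^{1/4},\qquad M=Cn,\qquad L=CnA^{-1/4}.\end{gathered}\tag{15}$$

The matrix $H_a-H_0$ is block diagonal and vanishes outside $B_{2r}$. With $S=\{i:|\hat x_i\cdot w_j|\le a\}$, its $j$th block is
$$\frac{\chi s_j}{2a}\sum_{i\in S}(\xi_i+z_i)\,|x_i|\,\hat x_i\hat x_i^T,\qquad z_i=\ell_i'(\theta)-\xi_i .$$
By (e), the terms with $\xi_i$ sum to a matrix of norm at most $C\lambda\sqrt{d\Lambda_a}/a\le C\lambda^{3/2}nA^{-1/12}$.

For the other terms, we have $|z_i|\le2\kappa$ and $|z_i|\le\kappa\sum_l|(w_l-w_l^*)\cdot x_i|$. Hence $\sum_{i\in S}z_i^2\le Cd\Lambda_ar^2$, and at most $d$ indices of $S$ have $|z_i|>Cr\sqrt{\Lambda_a}$. These contribute at most $C\sqrt d\,\lambda/a$, by (b). The rest contribute at most $C\sqrt d\,r\Lambda_a^{3/2}/a$. Both bounds are at most $C\lambda^{3/2}nA^{-1/6}$. We conclude that, everywhere,
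$$\|H_a-n\mathcal I\|\le C\lambda^{3/2}nA^{-1/12}.\tag{16}$$

*Step 6: the averaging error.* Substituting (15), and using $A\le n$, gives
$$R\le C\lambda nA^{1/3},\qquad\gamma^2\Lambda_a\Lambda_b\le C\lambda^2nA^{-1/2},\qquad\gamma_1\Lambda_a\le C\lambda nA^{-7/12}.$$
Put $D=C_*\gamma\sqrt{\Lambda_a\Lambda_b}$, and note that $D\sqrt{E+R}\le E/2+D^2/2+D\sqrt R$. By homogeneity, Theorem 2 shows that every smooth $F$ with compact support in $\Omega$ satisfies
$$\Big|\int F^T(\nabla^2U-H_a)F\,d\mu\Big|\le\frac12\int\|\nabla F\|_{\rm F}^2\,d\mu+C\lambda^{3/2}nA^{-1/12}\int|F|^2d\mu .$$

For a general $F$, apply this to $\zeta F$, where $0\le\zeta\le1$ equals one on $B_{2r}$, vanishes outside $B_{3r}$, and satisfies $|\nabla\zeta|\le C/r$. The left side is unchanged. On the right,
$$\|\nabla(\zeta F)\|_{\rm F}^2\le2\|\nabla F\|_{\rm F}^2+Cr^{-2}|F|^2,\qquad r^{-2}\le nA^{-1/2}.$$
Together with (16) and $\mathcal I\succeq cI$, this proves (2) for $H=n\mathcal I$ and $\varepsilon=CA^{-1/13}$.

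After enlarging $C$, Theorem 3 gives all the claims for $\mu$. Step 4 transfers the covariance and marginal bounds to $\bar\pi$. ∎

## Appendix B: Methodological Details

We keep the notation and the high-probability event from the proof of Theorem 4.

**Proof of Theorem 5.** By symmetry, assume that the pilot lies in $B_{r_1}$.

*Initialization.* By (12) and the choice of $r_1$, a gradient step in Line 1 turns the distance $|\Delta|$ into at most $(1-c)|\Delta|+Cr_0$. The iterates stay in $B_{r_1}$ and end within $Cr_0$ of $\theta^*$. By (13), the density of $\mu$ is at least $n^{p/2}\exp(-Cd\lambda-Cn|\Delta|^2)$. If the constant in Line 2 is small enough, the law $\nu_0$ after that line therefore satisfies $\nu_0\le W\mu$, with $W=e^{Cd\lambda}$.

*The ideal chain.* Consider the joint law of $\theta\sim\mu$ and $z=\theta+\sqrt h\,Z$. Let $P$ be the Markov kernel that draws $z$ given $\theta$ and then redraws $\theta$ given $z$.

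For bounded $\phi$, put $\psi(\theta)=\mathbb E[\phi(z)\mid\theta]$. Bessel's inequality gives
$$h|\nabla\psi(\theta)|^2=\big|\mathbb E\,Z\phi(\theta+\sqrt hZ)\big|^2\le\operatorname{Var}(\phi\mid\theta).$$
By (3), $cnh\operatorname{Var}\psi\le\operatorname{Var}\phi-\operatorname{Var}\psi$. The operator $P$ is the composition of the map $\phi\mapsto\psi$ with its adjoint, so its norm on centered functions is at most $(1+cnh)^{-1}$. Hence
$$\operatorname{TV}(\nu_0P^{N_1},\mu)\le\sqrt W\,(1+cnh)^{-N_1}\le\delta/4 .$$

We also have $\nu_0P^t\le W\mu$ for all $t$. By (14), there is a radius $\varrho=Cr_0$ such that each ideal iterate lies outside $B_\varrho$ with probability at most $e^{-2d}$. An increment $\sqrt hZ$ is longer than $\varrho$ with probability at most $e^{-d^2\lambda\tau^2}$. Since $\tau\le2d$ and $\delta\ge e^{-d}$, all $N_1$ ideal values of $z$ lie in $B_{2\varrho}$, except with probability $\delta/4$.

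*The implemented step.* Fix $z\in B_{2\varrho}$ and let $Y\sim N(z,hI)$. On $B_{3\varrho}\subset B_r$ we have $U=V$. By (12), this function has Lipschitz constant $L_1=C\sqrt{nd\lambda}$ there. Let $\bar V$ be an $L_1$-Lipschitz extension from that ball to $\mathbb R^p$, and set
$$m_z=\mathbb E\bar V(Y),\qquad S_z=\{y\in B_{3\varrho}:|V(y)-m_z|\le1/2\}.$$
Choose the constant in $h$ small enough. Gaussian concentration then gives
$$\mathbb P(Y\notin S_z)\le2e^{-1/(8L_1^2h)}+e^{-d^2\lambda\tau^2}\le\omega:=(\delta/n)^{20}.$$
By (13), $m_z-\inf U\le Cd\lambda$. Splitting according to whether $Y\in B_{3\varrho}$, we get
$$\mathbb E\,e^{2(m_z-U(Y))}\le e^{2L_1^2h}+e^{Cd\lambda-d^2\lambda\tau^2}\le C .$$
The ideal conditional law of $\theta$ given $z$ is proportional to $e^{m_z-U}N(z,hI)$, and its normalizing constant is at least $e^{-1/2}(1-\omega)$. By Cauchy–Schwarz, it gives mass at most $C\sqrt\omega$ to the complement of $S_z$.

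Now condition the reference point and all $N_2$ proposals to lie in $S_z$. This changes their joint law by at most $(N_2+1)\omega$ in total variation. Every acceptance probability is then proportional to $e^{-V(\theta'')}$ and lies in $[e^{-2},1]$. The first accepted proposal therefore has exactly the ideal conditional law restricted to $S_z$. The error of one step is at most
$$(N_2+1)\omega+(1-e^{-2})^{N_2}+C\sqrt\omega\le\frac{\delta}{4N_1},$$
where we used $N_1\le Cn^5$ and took $d$ large.

Couple the two chains step by step. They agree at the end with probability at least $1-\delta/2$. Adding the mixing error and $\operatorname{TV}(\mu,\bar\pi)\le\delta/4$ shows that the law after Line 3 is within $\delta$ of $\bar\pi$. Line 4 maps $\bar\pi$ to $\pi$ and cannot increase total variation. The number of evaluations is at most $N_1(N_2+1)=O(d^2\tau^4)$. ∎

**Proof of Theorem 6.** The label depends on $x$ only through its projection on the teacher's row space. The range of $\Gamma$ therefore lies in that space, and equals it by the hypothesis. Bernstein's inequality on a net shows that the empirical version of $\Gamma$ is within $CA^{-1/2}$ of $\Gamma$ with high probability. By singular subspace perturbation, its leading $k$-dimensional singular space $\hat E$ lies within $CA^{-1/2}$ of each $w_j^*$.

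Minimize $V$ over a net of constant mesh $\eta$ in the $k^2$-dimensional ball $\{\theta\in\hat E^k:|\theta|\le2\kappa\}$. The net has $O(1)$ points, and one of them satisfies $K\le C(\eta+A^{-1/2})$. By (g), the minimizer satisfies $K\le C(\eta+r_0)$. For small $\eta$ and large $A$, (9) places it within $r_1$ of $\mathcal G\theta^*$.

For additive noise, a one-dimensional Gaussian integral gives
$$\mathbb E[y(xx^T-I)]=\frac1{\sqrt{2\pi}}\sum_j\frac{s_j}{|w_j^*|}\,w_j^*w_j^{*T}.$$
The $k$th singular value of this matrix is at least $1/(\sqrt{2\pi}\kappa^3)$. Let $\varphi$ clip $y$ to $[-C,C]$. Clipping changes the matrix by at most $(2\,\mathbb E(y-\varphi(y))^2)^{1/2}$, which tends to zero as $C\to\infty$, uniformly over admissible teachers. A large constant $C$ therefore satisfies the hypothesis. ∎

## References

Altmeyer, R. 2022. Polynomial time guarantees for sampling based posterior inference in high-dimensional generalised linear models. arXiv:2208.13296.

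Bakry, D.; and Émery, M. 1985. Diffusions hypercontractives. *Séminaire de Probabilités XIX*.

Belloni, A.; and Chernozhukov, V. 2009. On the computational complexity of MCMC-based estimators in large samples. *Annals of Statistics* 37.

Boucheron, S.; Bousquet, O.; and Lugosi, G. 2005. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.

Brascamp, H. J.; and Lieb, E. H. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22.

Chak, M.; and Zanella, G. 2025. Complexity of Markov chain Monte Carlo for generalized linear models. arXiv:2512.12748.

Chen, Y.; Chewi, S.; Salim, A.; and Wibisono, A. 2022. Improved analysis for a proximal algorithm for sampling. *COLT*.

Duersch, J. A.; Catanach, T. A.; Safonov, A.; and Wendt, J. 2024. Curvature in the looking-glass: optimal methods to exploit curvature of expectation in the loss landscape. arXiv:2411.16914.

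Fan, J.; Yuan, B.; and Chen, Y. 2023. Improved dimension dependence of a proximal algorithm for sampling. *COLT*.

Gopi, S.; Lee, Y. T.; and Liu, D. 2022. Private convex optimization via exponential mechanism. *COLT*.

Hörmander, L. 1965. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Mathematica* 113.

Lee, Y. T.; Shen, R.; and Tian, K. 2021. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

Li, K.-C. 1992. On principal Hessian directions for data visualization and dimension reduction. *Journal of the American Statistical Association* 87.

Maz'ya, V. G.; and Verbitsky, I. E. 2002. The Schrödinger operator on the energy space: boundedness and compactness criteria. *Acta Mathematica* 188.

McDonald, C.; and Barron, A. R. 2024. Rapid Bayesian computation and estimation for neural networks via log-concave coupling. arXiv:2411.17667.

Nickl, R.; and Wang, S. 2024. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *Journal of the European Mathematical Society* 26.

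Stein, C. 1986. *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

Tang, R.; and Yang, Y. 2024. On the computational complexity of Metropolis-adjusted Langevin algorithms for Bayesian posterior sampling. *Journal of Machine Learning Research* 25.

Tiwary, N.; Jhajharia, M.; and Banerjee, A. 2026. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Zhong, K.; Song, Z.; Jain, P.; Bartlett, P. L.; and Dhillon, I. S. 2017. Recovery guarantees for one-hidden-layer neural networks. *ICML*.
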